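# Estimating Integrated Variance When the Ranked Jump Times Are Known: Exact Minimax Accuracy and the Activity Index 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the integrated variance of a process with infinite activity jumps can be estimated from $n$ equally spaced observations when the jump times are also known, ranked by absolute jump size, while the sizes and signs are not. The jumps are those of a Lévy process, and we condition on their sizes. The volatility is bounded, arbitrarily irregular, and independent of the Brownian motion and of the jumps. For every decreasing square summable envelope on the sizes we find the minimax half-length of an equal-tailed confidence interval, with its exact constant. It is asymptotically the same as without jumps if and only if the $k$-th term of the envelope is $o(k^{-3/4})$. In terms of an upper bound $Y$ on the jump activity, the frontier of $\sqrt n$-estimation thus moves from $1$ to $4/3$. Beyond it the optimal rate is $n^{-2(2-Y)/(4-Y)}$. This rate is reached by regressing squared returns on jump counts, and by no nonnegative reweighting of the squared returns based on the times. If the signs are revealed too, efficiency is restored for all $Y<2$. Finally, in a model allowing leverage and volatility jumps, we obtain a feasible efficient estimator for $Y<4/3$, provided that a pure-jump Lévy series whose jumps dominate those of the price is observed on the same grid.

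## 1. Introduction

Consider a log price

$$X_t=\int_0^t\sigma_s\,dW_s+J_t,\qquad t\in[0,1],\tag{1}$$

where $W$ is a Brownian motion and $J$ is a pure-jump process, possibly with drift. We observe the returns $\Delta_iX=X_{ih}-X_{(i-1)h}$, with $h=1/n$, and want to estimate $IV=\int_0^1\sigma_s^2ds$. The threshold method [16] tries to locate the intervals containing jumps, and leaves them out of the realized variance.

When the jumps have activity index $Y<1$, this costs nothing asymptotically. When $Y>1$, the undetected jumps produce a bias much larger than $n^{-1/2}$ [17]. Jacod and Reiß [11] proved that no method avoids this if only an upper bound on the activity is available. Already for Lévy processes with bounded $\int(|x|^Y\wedge1)\nu(dx)$, the minimax rate is $(n\log n)^{-(2-Y)/2}$. Over general Itô semimartingales even this rate is out of reach [15]. The efficient estimators of [12] and [2] escape the bound by assuming that the small jumps are close to stable ones.

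A different question is asked in [7] and [8]: how well could thresholding work if the threshold were chosen by someone who knows $\sigma$ and the path of $J$? For symmetric $Y$-stable jumps, [8] shows that the threshold minimizing the conditional mean squared error has leading term $\sqrt{(2-Y)\sigma^2h\log(1/h)}$, which does not involve the path. That benchmark has to be confined to one family of estimators, because an unrestricted observer of $J$ would simply subtract it.

This suggests restricting the information and leaving the estimator free. A jump path consists of times, signs and sizes. Knowing the sizes allows one to subtract their squares from the realized variance. The times are what a jump detector tries to recover. We therefore give the statistician the output of an ideal detector: the time $T_1$ of the largest jump in absolute value, the time $T_2$ of the second largest, and so on without end. Does the obstruction of [11] survive?

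The answer is that it moves from $Y=1$ to $Y=4/3$. We work with Lévy jumps, conditionally on their sizes, and with a bounded volatility independent of $(W,J)$. When the $k$-th largest jump is at most of order $k^{-1/Y}$, with $1<Y<2$, the minimax errors are as follows.

| Information besides the returns | Order of the minimax error |
|---|---|
| none (Lévy class, [11]) | at least $(n\log n)^{-(2-Y)/2}$ |
| ranked times of the $n^\kappa$ largest jumps, $\kappa>Y/2$ | $n^{-\min\{1/2,\ \kappa(2-Y)/Y,\ 2(2-Y)/(4-Y)\}}$ |
| all ranked times | $n^{-\min\{1/2,\ 2(2-Y)/(4-Y)\}}$ |
| all ranked times and the signs | $n^{-1/2}$ |

Our main result, Theorem 2, gives the third line with its exact constant, and for every square summable envelope on the sizes. To our knowledge the value of such side information has not been determined before.

The table separates two obstacles. For $1<Y<4/3$, the whole loss of efficiency comes from not knowing when the jumps occur. For $Y>4/3$, perfect detection is not enough. The relevant jumps are then far more numerous than the observations, and every return contains many of them. They can only be measured through the covariance between a squared return and the number of jumps in its interval.

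These statements also bear on observable data. Suppose that a second, pure-jump Lévy series jumps whenever the price does, by at least a fixed multiple of the price jump. If its activity is below $4/3$, thresholding that series at $h^{3/4}$ yields an efficient estimator of $IV$, with no stable-like structure. From $4/3$ on, uniform efficiency is impossible even if the second series is recorded continuously (Theorem 5).

Some ingredients have antecedents. Relating the size of returns to counts of events is a classical empirical device ([4], [13]), and [14] locates jumps by means of a second series. Our criterion is that of Huber [9]. Matching a bias–variance trade-off with a least favourable pair follows Donoho [5]. The proof of Theorem 3 uses moment matching, in the spirit of the Fourier construction of [11].

Section 2 fixes the setting. Section 3 gives the estimator and its asymptotic law, and Section 4 its optimality. Section 5 varies the information, and Section 6 treats the auxiliary series. The proofs are collected in Appendix A.

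## 2. The framework and the optimality criterion

In Sections 2–5 we work under the following assumption.

**A1.** $X$ is given by (1), where $\sigma$ is a measurable nonrandom function with $\sigma^2\le\bar c$, and

$$J_t=\beta t+\sum_{k\ge1}\xi_k\big(1_{\{T_k\le t\}}-t\big).$$

Here $\beta\in\mathbb R$, $|\xi_1|\ge|\xi_2|\ge\cdots$ and $\sum\xi_k^2<\infty$. The $T_k$ are i.i.d. uniform on $[0,1]$ and independent of $W$. The parameters $(\sigma,\beta,\xi)$ are unknown.

**Remarks.** i) Given $J_1$ and its jump sizes, every Lévy process without Gaussian part has this form (Kallenberg [6]), ties being ordered at random. Thus A1 is what one obtains from a Lévy process $J$ and a bounded volatility independent of $(W,J)$, after conditioning on $\sigma$, $J_1$ and the sizes. No symmetry is assumed.

ii) Vanishing sizes are allowed only for convenience. Our lower bounds use positive constant volatilities, for which the law of the data is continuous in total variation as a function of $\xi\in\ell^2$. Zeros can therefore be replaced by very small sizes.

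An *envelope* is a positive nonincreasing sequence $\gamma$ with $\sum\gamma_k^2<\infty$. We denote by $\mathcal P(\gamma)$ the models in A1 such that $|\xi_k|\le\gamma_k$ for all $k$. The *power envelope* is $\gamma_k=(A/k)^{1/Y}$, with $A>0$ and $0<Y<2$. Its unconditional counterpart is the class $\mathcal L(Y,A)$ of Lévy processes with $\sigma^2\le\bar c$ and

$$\nu(\{|y|>x\})\le Ax^{-Y},\qquad 0<x\le1.\tag{2}$$

Unless otherwise stated, an estimator is any measurable function of the $n$ returns and of the whole sequence $(T_k)$. Fix $\alpha\in(0,1/2)$, and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The *minimax half-length* $w_n^*(\mathcal P)$ of a class $\mathcal P$ is the infimum of the numbers $w$ for which some estimator $\widetilde{IV}$ satisfies

$$\sup_{\mathcal P}P(\widetilde{IV}-IV>w)\le\alpha,\qquad \sup_{\mathcal P}P(\widetilde{IV}-IV<-w)\le\alpha .$$

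Without jumps it is asymptotic to $z\bar c\sqrt{2/n}$, the value given by the realized variance.

**Notation.** We write $I_i=((i-1)h,ih]$, $y_i=\int_{I_i}\sigma\,dW$, $c_i=n\int_{I_i}\sigma_s^2ds$ and $Q_n=h\sum_ic_i^2$. The symbol $\|\cdot\|$ is the $\ell^2$ norm, and $C$ is a constant that may vary between occurrences.

## 3. A regression on the jump counts and its asymptotic law

Choose integers $q=q_n$ such that

$$q/n\to0,\qquad n\gamma_q^2\to0.\tag{3}$$

This is possible because $k\gamma_k^2\to0$. The choice $q=\lfloor n/\log n\rfloor$ works for all power envelopes.

Let $S$ be the set of indices $i$ such that $I_i$ contains none of $T_1,\dots,T_q$, and let $m=|S|$. For a vector $v$ put

$$v_i^\circ=v_i-\frac1m\sum_{j\in S}v_j,\qquad i\in S.$$

Given summable weights $a_k\in[0,1]$, which may depend on $n$, define

$$N_i=\sum_{k>q}a_k1_{\{T_k\in I_i\}},\qquad \widehat{IV}(a)=\frac nm\sum_{i\in S}\big((\Delta X)_i^\circ\big)^2\,(1-N_i^\circ).\tag{4}$$

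The covariance of $(\Delta_iX)^2$ and $N_i$ is close to $h\sum_{k>q}a_k\xi_k^2$. Subtracting the empirical covariance therefore removes a fraction $a_k$ of the $k$-th squared jump, although this jump is never estimated. Set

$$B_n=\sum_{k>q}(1-a_k)\xi_k^2,\qquad s_n^2=s_n^2(a)=\frac{n+\|a\|^2}{n^2},\qquad \Sigma_n=\frac{2Q_n}{n}+\frac{\|a\|^2}{n^2}(3Q_n-IV^2).$$

**THEOREM 1.** *Assume A1 and (3). Uniformly over the weights, and over the parameters with $|\xi_k|\le\gamma_k$ for $k>q$, the variable $R_n=(\widehat{IV}(a)-IV-B_n)/s_n$ satisfies*

$$E[R_n^2]=O(1),\qquad E[e^{itR_n}]-e^{-t^2\Sigma_n/(2s_n^2)}\to0\quad\text{for every }t\in\mathbb R.$$

*Moreover $\Sigma_n\le2\bar c^2s_n^2$, with equality when $\sigma^2\equiv\bar c$.*

With constant volatility, each jump that is removed in full adds $2\sigma^4/n^2$ to the asymptotic variance, whatever its size.

## 4. Minimax accuracy: the exact first order term

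Let $\lambda=\lambda_n>0$ be the solution of

$$n\lambda^2+\sum_k(\gamma_k^2\wedge\lambda)^2=\frac{8z^2\bar c^2}{n^2}.\tag{5}$$

It exists and is unique, since the left side increases continuously and strictly from $0$ to $\infty$. Define

$$w_n=\frac12\Big(n\lambda+\sum_k\gamma_k^2\wedge\lambda\Big),\qquad a_k^*=1\wedge\frac{\gamma_k^2}{\lambda}.\tag{6}$$

**THEOREM 2.** *For every envelope $\gamma$,*

$$w_n^*(\mathcal P(\gamma))\sim w_n=\min_a\Big\{\frac12\sum_k(1-a_k)\gamma_k^2+\sqrt2\,z\,\bar c\,s_n(a)\Big\}.\tag{7}$$

*The half-length $(1+o(1))w_n$ is attained by $\widehat{IV}(a^*)-\frac12\sum_k(1-a_k^*)\gamma_k^2$. The minimax mean squared error over $\mathcal P(\gamma)$ is of exact order $w_n^2$.*

**COROLLARY 1.** *We have $w_n^*(\mathcal P(\gamma))\sim z\bar c\sqrt{2/n}$ if and only if $\gamma_k=o(k^{-3/4})$. We have $w_n^*(\mathcal P(\gamma))=O(n^{-1/2})$ if and only if $\gamma_k=O(k^{-3/4})$.*

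**COROLLARY 2.** *For the power envelope, $w_n^*(\mathcal L(Y,A))\sim w_n^*(\mathcal P(\gamma))\sim w_n$, and*

$$w_n\sim\begin{cases} z\bar c\sqrt{2/n}, & Y<4/3,\\[1mm] \dfrac{x+3Ax^{1/3}}{2\sqrt n}, & Y=4/3,\\[3mm] \dfrac{A}{2-Y}\Big(\dfrac{2(4-Y)z^2\bar c^2}{A\,n^2}\Big)^{\frac{2-Y}{4-Y}}, & Y>4/3,\end{cases}$$

*where $x>0$ solves $x^2+\frac32Ax^{4/3}=8z^2\bar c^2$.*

**Remarks.** i) The level $\sqrt\lambda$ takes the place of the threshold: a jump is removed in full when its envelope exceeds it. It is of order $h^{3/4}$ for $Y\le4/3$ and $h^{2/(4-Y)}$ for $Y>4/3$, far below the threshold of [8].

ii) The least favourable pair in $\mathcal L(Y,A)$ is explicit. One member is a Brownian motion. The other has a smaller volatility, and symmetric $Y$-stable jumps whose sizes are capped at $\sqrt\lambda$.

iii) For $Y<4/3$, Theorem 1 with $a=0$ and $q=\lfloor n/\log n\rfloor$ shows that discarding intervals is already efficient, without knowledge of $Y$ or $A$. For $Y\ge4/3$ the optimal weights use the envelope, and we do not address adaptation to it.

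The next result shows that discarding or downweighting intervals cannot be optimal when $Y>4/3$, since then $(2-Y)/Y<2(2-Y)/(4-Y)$.

**PROPOSITION 1.** *Let $\gamma$ be the power envelope. There is $C>0$ such that, for large $n$ and all nonnegative functions $\omega_i$ of $(T_k)$,*

$$\sup_{\mathcal P(\gamma)}E\Big[\Big(\sum_i\omega_i(\Delta_iX)^2-IV\Big)^2\Big]\ge C^{-1}(n\log n)^{-2(2-Y)/Y}.$$

## 5. Fewer times, and the role of the signs

Let $w_{n,K}^*$ be the minimax half-length over $\mathcal P(\gamma)$ when estimators may use only the returns and $T_1,\dots,T_K$.

**THEOREM 3.** *Let $\gamma$ be the power envelope, and let $K=K_n\ge n^\kappa$ for some $\kappa>Y/2$. Then*

$$w_{n,K}^*\asymp w_n+K^{-(2-Y)/Y}.$$

About $(n/\log n)^{Y/2}$ terms of the envelope exceed a threshold of order $\sqrt{h\log(1/h)}$. As $\kappa\downarrow Y/2$, the exponent in Theorem 3 returns to that of [11]. The polynomial gain is thus due to jumps lying below the usual threshold.

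Now suppose that all the times and the signs of the $\xi_k$ are known. Put

$$\eta=n^{-1/2}\log^3n,\qquad D=\lfloor\sqrt n/\log n\rfloor,\qquad k_1=1,\qquad k_{j+1}=k_j+\lceil\eta k_j\rceil.$$

Let $RSS$ be the residual sum of squares in the least squares regression of $(\Delta_iX)_{i\le n}$ on a constant and on the $D$ vectors

$$\Big(\sum_{k_j\le k<k_{j+1}}\operatorname{sign}(\xi_k)1_{\{T_k\in I_i\}}\Big)_{i\le n},\qquad j=1,\dots,D.$$

**THEOREM 4.** *For every power envelope with $Y<2$,*

$$\sup_{\mathcal P(\gamma)}E\Big|RSS-\sum_iy_i^2\Big|=o(n^{-1/2}).$$

Thus $RSS$ is asymptotically equivalent to the realized variance of the continuous part. In particular, for jumps known to be of one sign, the ranked times give efficiency for every $Y<2$.

## 6. Thresholding an auxiliary series

We now replace the ideal detector by data, and drop the independence between the volatility and the driving processes.

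**A2.** Relative to a filtration $(\mathcal F_t)$, the triple $(W,L,Z)$ is a Lévy process, $W$ is a standard Brownian motion and $(L,Z)$ has no Gaussian part. The Lévy measure of $Z$ satisfies (2), and $|\Delta L_t|\le C|\Delta Z_t|$ for all $t$. Further,

$$X_t=X^c_t+\int_0^t\chi_{s-}dL_s,\qquad X_t^c=\int_0^tb_sds+\int_0^t\sigma_sdW_s,$$

where $b,\sigma,\chi$ are bounded, adapted and càdlàg, and

$$E\sup_{s\le t\le s+u}\big(|\sigma_t-\sigma_s|^2+|\chi_t-\chi_s|^2\big)\le Cu.$$

After localization, the last condition holds when $\sigma$ and $\chi$ are Itô semimartingales with locally bounded characteristics. Leverage, common price and volatility jumps, and asymmetric jumps are all allowed.

Both $X$ and $Z$ are observed at the times $ih$. Define

$$S_Z=\{i:|\Delta_iZ|\le h^{3/4}\},\qquad \widehat{IV}_Z=\frac n{|S_Z|\vee1}\sum_{i\in S_Z}(\Delta_iX)^2.$$

**THEOREM 5.** *a) Under A2 with $Y<4/3$,*

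$$\widehat{IV}_Z=\sum_i(\Delta_iX^c)^2+o_P(n^{-1/2}).$$

*Consequently $\sqrt n(\widehat{IV}_Z-IV)$ converges stably to a centered mixed normal law with variance $2\int_0^1\sigma_s^4ds$.*

*b) Let $4/3\le Y<2$. Consider the models in A2 with $b=0$, $\chi=1$, constant $\sigma^2\le\bar c$ and $|\Delta L|\le|\Delta Z|$. Their minimax half-length is at least $(1+o(1))w_n$, with $w_n$ as in Corollary 2, even if the whole path of $Z$ is observed. In particular no estimator is uniformly efficient on this class.*

## APPENDIX A: PROOFS

### A.1. Proof of Theorem 1

Put

$$V=1+h\|a\|^2,\qquad \rho=n\gamma_q^2+\sum_{k>q}\gamma_k^2.$$

Then $s_n^2=hV$, $\rho\to0$, and $\xi_k^2\le h\rho$ for $k>q$. Also $n-q\le m\le n$. We condition on $T_1,\dots,T_q$, except when dealing with $Z_3$ below. Sums run over $i\in S$ and $k>q$.

The vectors $g_k=(1_{\{T_k\in I_i\}})_i^\circ$ are i.i.d. and centered. Their coordinates satisfy

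$$|g_{ki}|\le1,\qquad \sum_i|g_{ki}|\le2,\qquad E|g_{ki}|\le2h,$$

$$Eg_{ki}^2=h\Big(1-\frac1m\Big),\qquad Eg_{ki}^3=h\Big(1-\frac1m\Big)\Big(1-\frac2m\Big).$$

Centering removes all terms that are constant on $S$. Hence

$$(\Delta X)^\circ=y^\circ+u,\qquad u=\sum_k\xi_kg_k,\qquad \omega_i:=1-N_i^\circ=1-\sum_ka_kg_{ki}.$$

For independent centered $\zeta_k$ we have $E(\sum\zeta_k)^4\le3(\sum E\zeta_k^2)^2+\sum E\zeta_k^4$. Therefore

$$Eu_i^4\le C(h\rho)^2,\qquad E\omega_i^4\le CV^2.\tag{8}$$

The same bounds hold for the vectors $u^{(k)},\omega^{(k)}$ obtained by omitting the $k$-th term.

We use the Efron–Stein inequality ([3], Theorem 3.1): if $F^{(k)}$ does not depend on $g_k$, then $\operatorname{Var}F\le\sum_kE(F-F^{(k)})^2$. Suppose that $|F-F^{(k)}|\le\sum_i|g_{ki}|G_{ki}$, with the $G_{ki}$ independent of $g_k$. By Cauchy–Schwarz, $(F-F^{(k)})^2\le2\sum_i|g_{ki}|G_{ki}^2$, so

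$$\operatorname{Var}F\le4\sum_k\max_iEG_{ki}^2.\tag{9}$$

**STEP 1: the jump term.** Let $F=\sum_iu_i^2\omega_i$. By independence,

$$\frac nmEF=\Big(1-\frac1m\Big)\sum_k\xi_k^2\Big(1-\Big(1-\frac2m\Big)a_k\Big)=B_n+O(h).$$

Omitting the $k$-th term, we may apply (9) with

$$G_{ki}=\big(2|\xi_ku_i^{(k)}|+\xi_k^2\big)\big(1+|\omega_i^{(k)}|\big)+a_k\big(u_i^{(k)}\big)^2.$$

By (8), $EG_{ki}^2\le C(\xi_k^2h\rho V+a_k^2h^2\rho^2)$. Thus $\operatorname{Var}F\le C\rho^2s_n^2$.

**STEP 2: the cross term and the centering.** Given all the times, $\sum_iy_i^\circ u_i\omega_i$ is centered Gaussian with variance at most $\bar ch\sum_iu_i^2\omega_i^2$. Its second moment is therefore $O(\rho s_n^2)$.

Let $\bar y$ be the mean of $y$ on $S$. Since $\sum_i\omega_i=m$,

$$\sum_i(y_i^\circ)^2\omega_i-\sum_iy_i^2\omega_i=m\bar y^2-2\bar y\sum_iy_i\omega_i.$$

Given the times, $\bar y$ and $\sum_iy_i\omega_i$ are centered Gaussian, with variances at most $Ch^2$ and $\bar ch\sum_i\omega_i^2$. The right side thus has $L^2$ norm $O(h\sqrt V)=o(s_n)$.

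**STEP 3: the leading terms.** Up to an error that is $o(s_n)$ in $L^2$, we have shown that $\widehat{IV}(a)-IV-B_n=Z_1+Z_2+Z_3$, where

$$Z_1=\frac nm\sum_i(y_i^2-hc_i)\omega_i,\qquad Z_2=-\frac1m\sum_ka_k\sum_ic_ig_{ki},\qquad Z_3=\frac1m\sum_ic_i-IV.$$

Given $m$, the set $S$ is a simple random sample from $\{1,\dots,n\}$. Hence $EZ_3^2\le Cq/n^2=o(s_n^2)$.

The variable $Z_2$ is a sum of independent centered terms bounded by $\bar c/m=o(s_n)$. Since $q=o(n)$, its variance is

$$\frac h{m^2}\sum_ka_k^2\sum_i(c_i^\circ)^2=h^2\|a\|^2(Q_n-IV^2)+o(s_n^2).$$

Given the times, $Z_1$ is a sum of independent centered terms with total variance $2H/m^2$, where $H=\sum_ic_i^2\omega_i^2$. We have $EH=nV(Q_n+o(1))$. Inequality (9), with $G_{ki}=\bar c^2a_k(1+2|\omega_i^{(k)}|)$, gives $\operatorname{Var}H\le CnV^2$. The conditional variance of $Z_1$ is thus $2s_n^2(Q_n+o_P(1))$. By (8), the fourth moments of its terms add up to $O(hs_n^4)$.

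Apply Lyapunov's theorem first to $Z_1$, conditionally on the times, and then to $Z_2$, which is a function of the times. This gives the stated limit of the characteristic function. The bound on $ER_n^2$ follows from the same moment estimates.

Finally, $Q_n\le\bar c\,IV$ and $IV\le\bar c$. Hence $2Q_n\le2\bar c^2$ and $3Q_n-IV^2\le3\bar c\,IV-IV^2\le2\bar c^2$. ∎

### A.2. Proof of Theorem 2

Put $\theta_k=\gamma_k^2\wedge\lambda=\lambda a_k^*$.

**STEP 1: the variational formula.** For any weights $a$, Cauchy–Schwarz and (5) give

$$2w_n\le\sum_k(1-a_k)\gamma_k^2+\Big(n\lambda+\sum_ka_k\theta_k\Big)\le\sum_k(1-a_k)\gamma_k^2+2\sqrt2\,z\bar c\,s_n(a).$$

Both inequalities are equalities for $a=a^*$. This proves the identity in (7). Taking $a_k=1_{\{k\le n\}}$ shows that $w_n\to0$. Making the dependence on $z$ explicit, we also obtain

$$w_n(z')\ge(z'/z)\,w_n(z),\qquad 0<z'<z.\tag{10}$$

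**STEP 2: the upper bound.** Let $\bar B=\sum_k(1-a_k^*)\gamma_k^2$, so that $0\le B_n\le\bar B$. Fix $\delta>0$. If $\widehat{IV}(a^*)-\bar B/2-IV>(1+\delta)w_n$, then $R_n>(1+\delta)\sqrt2z\bar c$.

By Theorem 1, along any sequence of parameters, every limit law of $R_n$ is centered normal with variance at most $2\bar c^2$. The supremum of the probability of this event therefore has upper limit at most $\Phi(-(1+\delta)z)<\alpha$. The other tail is symmetric.

Theorem 1 also bounds the mean squared error by $Cw_n^2$. Conversely, by Chebyshev's inequality, the minimax mean squared error is at least $\alpha(w_n^*)^2$. It remains to bound $w_n^*$ from below.

**STEP 3: two hypotheses.** Under $P_1$, let $\sigma^2\equiv\bar c$ and $J=0$. Under $P_0$, let

$$\sigma^2\equiv c_*:=\bar c-2w_n,\qquad \xi_k=e_k\sqrt{\theta_k},\qquad \beta=\sum_k\xi_k,$$

with independent fair signs $e_k$. For large $n$, $P_0$ is a mixture of members of $\mathcal P(\gamma)$. The times have the same law under both hypotheses.

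Given the times, the returns under $P_0$ are independent and equal to $\sqrt{c_*}\Delta_iW+\sum_{k:T_k\in I_i}e_k\sqrt{\theta_k}$. Their variances are $h\bar c(1+r_i)$, where

$$r_i=\frac n{\bar c}(\Theta_i-\lambda),\qquad \Theta_i=\sum_k\theta_k(1_{\{T_k\in I_i\}}-h).$$

Let $P_0'$ be the law under which, given the times, the returns are independent centered Gaussian with these variances. From (5),

$$\theta_k^2\le\lambda^2\le Cn^{-3},\qquad \sum_k\theta_k^2\le Cn^{-2}.\tag{11}$$

**STEP 4: $P_0$ is close to $P_0'$.** For $0<t\le1/2$, let $f$ and $g$ be the densities, relative to $N(0,1)$, of the laws $\frac12N(\sqrt t,1)+\frac12N(-\sqrt t,1)$ and $N(0,1+t)$. Their coefficients on the Hermite polynomial of degree $2j$ are $t^j/(2j)!$ and $(2j-1)!!\,t^j/(2j)!$. Therefore

$$\int(f-g)^2d\Phi=\sum_{j\ge2}\frac{((2j-1)!!-1)^2}{(2j)!}t^{2j}\le2t^4.$$

Since $f(x)=e^{-t/2}\cosh(\sqrt tx)\ge e^{-1/4}$, the Hellinger distance between the two laws is at most $Ct^2$.

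Hellinger distance is a metric, and it does not increase under convolution. Replace the signs by standard normal variables one at a time, and put $t_k=n\theta_k/c_*$. The two conditional laws of the $i$-th return are then at distance

$$d_i\le C\sum_{k:T_k\in I_i}t_k^2.$$

Passing to infinitely many replacements is legitimate, because the remainders tend to zero in probability and are convolved with a fixed Gaussian law. By (11),

$$E\sum_id_i^2\le C\Big(\sum_kt_k^4+h\Big(\sum_kt_k^2\Big)^2\Big)=O(h).$$

Squared Hellinger distance is subadditive over products. Hence the total variation distance between $P_0$ and $P_0'$ tends to zero.

**STEP 5: the Gaussian comparison.** We have $\sum_i\Theta_i=0$ and

$$\sum_i\Theta_i^2=(1-h)\sum_k\theta_k^2+\sum_{k\ne l}\theta_k\theta_l\big(1_{\{T_k,T_l\text{ lie in the same interval}\}}-h\big).$$

The last sum is centered, with variance at most $2h(\sum\theta_k^2)^2$. By (5), it follows that $\sum_ir_i^2\to8z^2$ in probability. Moreover, by (11),

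$$E\sum_ir_i^4\le Cn^5\Big(\lambda^4+\Big(h\sum_k\theta_k^2\Big)^2+h\sum_k\theta_k^4\Big)=O(h).$$

Under $P_1$ the variables $\zeta_i=\Delta_iX/\sqrt{h\bar c}$ are i.i.d. standard normal and independent of the times. By a Taylor expansion and Lyapunov's theorem,

$$\log\frac{dP_0'}{dP_1}=\frac12\sum_i\Big(\frac{r_i\zeta_i^2}{1+r_i}-\log(1+r_i)\Big)\ \Rightarrow\ N(-2z^2,4z^2).$$

The smallest sum of the two error probabilities of a test between $P_0'$ and $P_1$ equals $E_1[1\wedge dP_0'/dP_1]$. It therefore tends to $2\Phi(-z)$. By Step 4, the same holds between $P_0$ and $P_1$.

Now run the construction with $z'<z$ in place of $z$. Suppose an estimator had both tail probabilities at most $\alpha$ at some $w<w_n(z')$. Comparing it with $\bar c-w_n(z')$ would give a test with error sum at most $2\alpha<2\Phi(-z')$. This is impossible for large $n$, so $w_n^*\ge w_n(z')$ eventually. Use (10) and let $z'\uparrow z$. ∎

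### A.3. Proofs of Corollaries 1 and 2

**Corollary 1.** If $\gamma_k=o(k^{-3/4})$, use $a_k=1_{\{k\le\delta n\}}$ in (7) and let $\delta\downarrow0$. If $\gamma_k=O(k^{-3/4})$, take $\delta=1$.

Conversely, suppose $w_n\sim z\bar c\sqrt{2/n}$. Then (7) forces $\|a^*\|^2=o(n)$ and $\sum(1-a_k^*)\gamma_k^2=o(n^{-1/2})$. Eventually at least half of the indices $k\le n$ have $a_k^*\le1/2$. Hence $n\gamma_n^2=o(n^{-1/2})$.

If only $w_n=O(n^{-1/2})$, then $\|a^*\|^2\le Mn$ for some integer $M$. The same argument on the indices $k\le8Mn$ gives $\gamma_{8Mn}^2=O(n^{-3/2})$, and monotonicity concludes. ∎

**Corollary 2.** Put $\theta(u)=(A/u)^{2/Y}\wedge\lambda$. As $\lambda\to0$, for $j\ge1$,

$$\sum_k\theta_k^j\sim\int_0^\infty\theta(u)^jdu=\frac{2j}{2j-Y}A\lambda^{j-Y/2}.\tag{12}$$

Substituting in (5) and (6) gives the three formulas. For $Y>4/3$ the terms $n\lambda^2$ and $n\lambda$ are negligible, because $\lambda\le Cn^{-3/2}$ implies $n=o(\lambda^{-Y/2})$.

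We turn to $\mathcal L(Y,A)$. The ordered absolute jump sizes of a Lévy process are distributed as the inverse of its tail function, evaluated at the arrival times $U_1<U_2<\cdots$ of a unit Poisson process. By (2), they are at most $(A/U_k)^{1/Y}$ whenever $U_k\ge A$. Since $U_k/k\to1$, for each $\delta>0$ we have $|\xi_k|\le(1+\delta)\gamma_k$ for all $k>q$, with probability tending to one uniformly over the class. Condition on the sizes and on $J_1$, and apply Step 2 of A.2 to the envelope $(1+\delta)\gamma$. By (7), this gives $w_n^*\le((1+\delta)^2+o(1))w_n$.

For the lower bound, let $P_0$ be the law of the Lévy process with jumps $e_k\sqrt{\theta(U_k)}$ at the times $T_k$, no drift, and

$$\sigma^2=\bar c-n\lambda-\int_0^\infty\theta(u)du=\bar c-(2+o(1))w_n.$$

It belongs to $\mathcal L(Y,A)$. Keep $P_1$ as before, and reveal $(T_k,U_k)_k$ under both hypotheses.

Now $\Theta_i=\sum_{k:T_k\in I_i}\theta(U_k)-h\int\theta$. These variables are i.i.d. and centered, with variance $h\int\theta^2$ and fourth moment $3(h\int\theta^2)^2+h\int\theta^4$. By (11) and (12), $E\sum r_i^2\to8z^2$ and $E\sum r_i^4=O(h)$. By independence, $\sum r_i^2\to8z^2$ in probability. The estimate of $E\sum d_i^2$ in Step 4 holds with integrals in place of sums. The rest of Step 5 is unchanged. ∎

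### A.4. Proof of Proposition 1

Let $K=\lceil16n\log n\rceil$ and $\Lambda=K\gamma_K^2/2$. By Chernoff's bound, with probability at least $1-h$ every interval contains at least $Kh/2$ of $T_1,\dots,T_K$. We work on this event, conditionally on the times, with $\sigma^2\equiv\bar c$. Put $\bar\omega=h\sum_i\omega_i$.

If $J=0$, the conditional mean of the estimator is $\bar c\bar\omega$. If $\xi_k=e_k\gamma_k$ with fair signs and $\beta=\sum\xi_k$, it is at least $(\bar c+\Lambda)\bar\omega$.

When $\bar\omega\le1/2$, the first bias is at least $\bar c/2$ in absolute value. Otherwise the two means differ by at least $\Lambda/2$. For large $n$, the two conditional mean squared errors thus add up to at least $\Lambda^2/16$. Take expectations, and note that $\Lambda\asymp(n\log n)^{-(2-Y)/Y}$. ∎

### A.5. Proof of Theorem 3

For the upper bound, apply Theorem 1 with

$$q=\lceil n^{Y/2}\log n\rceil,\qquad a_k=1_{\{k\le K'\}},\qquad K'=K\wedge\big(n\vee n^{2Y/(4-Y)}\big).$$

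For large $n$ the estimator uses only $T_1,\dots,T_K$. Its root mean squared error is $O\big((K')^{1-2/Y}+\sqrt{n+K'}/n\big)$, which is $O(K^{1-2/Y}+w_n)$.

Since $w_{n,K}^*\ge w_n^*$, it remains to prove a lower bound of order $K^{1-2/Y}$. Let $d=\gamma_{3K}$. We have $nd^2\le CK^{1/\kappa-2/Y}$, with a negative exponent. Fix an integer $M\ge2$ such that $K(nd^2)^{M+1}\to0$.

By invertibility of the Vandermonde matrix, there is a signed measure $\pi=\pi_0-\pi_1$ on $\{1/M,2/M,\dots,1\}$, where $\pi_0,\pi_1$ are nonnegative with mass at most one, such that

$$\tau:=\int v\,\pi(dv)>0,\qquad \int v^j\pi(dv)=0\quad\text{for }2\le j\le M.$$

Under hypothesis $j\in\{0,1\}$, let $J_t$ be $d\sum_{k\le K}1_{\{T_k\le t\}}$ plus an independent symmetric compound Poisson process, with jumps $\pm d\sqrt v$ at rate $K\pi_j(dv)$. Let $\sigma^2=\bar c-\tau Kd^2$ for $j=0$, and $\sigma^2=\bar c$ for $j=1$. The resulting random parameters lie in $\mathcal P(\gamma)$ unless the compound Poisson process has more than $2K$ jumps, an event of vanishing probability.

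After subtracting the known first part of $J$, the returns are i.i.d. and independent of $T_1,\dots,T_K$. Interpolate linearly between their two Lévy triplets, and let $f_t$, $0\le t\le1$, be the density of one return. Taking Fourier transforms shows that $\partial_tf_t=-h\mathcal Df_t$, where

$$\mathcal Df(x)=K\int\Big(\frac{f(x+d\sqrt v)+f(x-d\sqrt v)}2-f(x)-\frac{d^2v}2f''(x)\Big)\pi(dv).$$

By the moment conditions and Taylor's formula, $\|\mathcal Df\|_{L^1}\le CKd^{2M+2}\|f^{(2M+2)}\|_{L^1}$. Each $f_t$ has a Gaussian convolution factor of variance at least $h\bar c/2$, so $\|f_t^{(2M+2)}\|_{L^1}\le Cn^{M+1}$.

Summing over the $n$ returns, the total variation distance between the hypotheses is at most $CK(nd^2)^{M+1}\to0$. Their integrated variances differ by $\tau Kd^2\asymp K^{1-2/Y}$. Since $2\alpha<1$, the testing argument at the end of A.2 concludes. ∎

### A.6. Proof of Theorem 4

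For $k_j\le k<k_{j+1}$ and $j\le D$, put $\tilde\xi_k=\operatorname{sign}(\xi_k)|\xi_{k_{j+1}-1}|$. For $k\ge k_{D+1}$ put $\tilde\xi_k=0$. In all cases $(\xi_k-\tilde\xi_k)^2\le\xi_k^2-\tilde\xi_k^2$.

Blocks with $k_j\le1/\eta$ are singletons. Any other block has at most $\eta k_j$ elements besides its last. Moreover $k_{D+1}\ge(1+\eta)^D$, which grows faster than any power of $n$. Summation by parts then gives

$$\sum_k(\xi_k-\tilde\xi_k)^2\le\eta\sum_{k>1/\eta}k(\xi_k^2-\xi_{k+1}^2)+\sum_{k\ge k_{D+1}}\gamma_k^2=O(\eta^{2/Y})=o(n^{-1/2}).$$

Let $\Pi$ be the orthogonal projection on the span of the regressors, and let

$$v_i=\sum_k(\xi_k-\tilde\xi_k)(1_{\{T_k\in I_i\}}-h).$$

Then $E\|v\|^2=o(n^{-1/2})$, and $\Delta J-v$ lies in the range of $\Pi$. Consequently

$$RSS-\|y\|^2=-\|\Pi y\|^2+2\langle y,(I-\Pi)v\rangle+\|(I-\Pi)v\|^2.$$

The vector $y$ is independent of the times, and its covariance matrix is at most $\bar chI$. So $E\|\Pi y\|^2\le\bar ch(D+1)$, and the second moment of the cross term is at most $4\bar chE\|v\|^2$. All three terms are $o(n^{-1/2})$ in $L^1$, uniformly over $\mathcal P(\gamma)$. ∎

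### A.7. Proof of Theorem 5

**a)** By increasing $Y$ if necessary, we may assume $1<Y<4/3$. Put $\varepsilon=h^{3/4}$ and $\pi_n=h\varepsilon^{-Y}$. Then $\pi_n$ is a positive power of $h$, and

$$n\varepsilon^2\pi_n=\varepsilon^{2-Y}=o(n^{-1/2}).$$

Write $X^d=X-X^c$, $x_i=\Delta_iX^c$ and $x_i^0=\sigma_{(i-1)h}\Delta_iW$. By A2, $E(x_i-x_i^0)^2\le Ch^2$.

**STEP 1: the retained jumps.** Split $(L,Z)=(L',Z')+(L'',Z'')$, where the second pair is the sum of the jumps with $|\Delta Z|>\varepsilon$. Per unit time, $L'$ and $Z'$ have mean $O(\varepsilon^{1-Y})$ and variance $O(\varepsilon^{2-Y})$. Hence $\Delta_iZ'$, $\Delta_iL'$ and $\int_{I_i}\chi_-dL'$ have second moments $O(\varepsilon^2\pi_n)$. The number of jumps of $Z''$ in $I_i$ is Poisson with mean at most $A\pi_n$. It follows that

$$p:=P(i\notin S_Z)=O(\pi_n).$$

Let $V_i$ be the sum of the absolute jumps of $Z''$ in $I_i$. Let $\mu_i$ be the second largest of them, or $0$ if there are fewer than two. Fix $M$ with $n\pi_n^M\to0$. With probability tending to one, no interval contains more than $M$ such jumps, and all $\mu_i\le1$. On this event the triangle inequality gives, for $i\in S_Z$,

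$$V_i\le\varepsilon1_{\{V_i>0\}}+|\Delta_iZ'|+2M\mu_i.$$

Further,

$$E[\mu_i^2\wedge1]\le\int_0^12x\big(Ah(x\vee\varepsilon)^{-Y}\big)^2dx\le C\varepsilon^2\pi_n^2.$$

Since $|\Delta L|\le C|\Delta Z|$ and $\chi$ is bounded, we obtain

$$\sum_{i\in S_Z}\big(V_i^2+(\Delta_iL)^2+(\Delta_iX^d)^2\big)=O_P(\varepsilon^{2-Y})=o_P(n^{-1/2}).\tag{13}$$

**STEP 2: the cross term.** We show that $\sum_{S_Z}x_i\Delta_iX^d=o_P(\sqrt h)$. By (13) and Cauchy–Schwarz, we may replace $x_i$ by $x_i^0$. Write

$$\Delta_iX^d=\chi_{(i-1)h}\Delta_iL+r_i'+r_i'',$$

where $r_i'$ and $r_i''$ are the integrals over $I_i$ of $\chi_{s-}-\chi_{(i-1)h}$ against $L'$ and $L''$.

We have $E(r_i')^2\le Ch\varepsilon^2\pi_n$. Hence $\sum_i|x_i^0r_i'|=O_P\big(\sqrt{h\varepsilon^{2-Y}}\big)$.

Next, $|r_i''|\le CV_i\sup_{s\in I_i}|\chi_s-\chi_{(i-1)h}|$, and the squares of these suprema add up to $O_P(1)$. Since $\max_i|x_i^0|=O_P(\sqrt{h\log n})$, (13) gives

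$$\sum_{S_Z}|x_i^0r_i''|=O_P\Big(\sqrt{h\varepsilon^{2-Y}\log n}\Big)=o_P(\sqrt h).$$

Finally, $\Delta_iW$ is independent of $\mathcal F_{(i-1)h}\vee\sigma(\Delta_iL,\Delta_iZ)$. Relative to these $\sigma$-fields, $\sum_{S_Z}x_i^0\chi_{(i-1)h}\Delta_iL$ is a martingale transform. Its conditional variances add up to at most $Ch\sum_{S_Z}(\Delta_iL)^2=o_P(h)$. By Lenglart's inequality it is $o_P(\sqrt h)$.

**STEP 3: the continuous term.** The variable $\epsilon_i=1_{\{i\in S_Z\}}-(1-p)$ is centered, has variance at most $p$, and is independent of $\mathcal F_{(i-1)h}\vee\sigma(\Delta_iW)$. Therefore

$$\sum_i\epsilon_i(x_i^0)^2=O_P(\sqrt{ph}),\qquad E\sum_i|\epsilon_i|\,\big|x_i^2-(x_i^0)^2\big|\le C(\sqrt{ph}+h).$$

Thus $\sum_{S_Z}x_i^2=(1-p)\sum_ix_i^2+o_P(\sqrt h)$. Also $|S_Z|/n=1-p+O_P(\sqrt{ph})$.

Together with Steps 1 and 2, this proves the expansion. The limit law is that of the realized variance of a continuous Itô semimartingale ([10], Theorem 5.4.2; see also [1]).

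**b)** Use the two hypotheses in the proof of Corollary 2, with $L=J$. Under both, let $Z$ be the compensated sum of the jumps $1\wedge(A/U_k)^{1/Y}$ at the times $T_k$. Then A2 holds, with $|\Delta L|\le|\Delta Z|$ as soon as $\lambda\le1$. The path of $Z$ is a function of $(T_k,U_k)_k$, which was already revealed in that proof. The lower bound therefore applies. By Corollary 1, $w_n$ is not asymptotic to $z\bar c\sqrt{2/n}$ when $Y\ge4/3$. ∎
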